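\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem*{algorithm}{Algorithm}

\title{The Exact Cost of Learning a Search Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the repeated parking problem with an unknown Poisson intensity, the minimax regret after $T$ rounds is known to be of order $\ln T$. We determine the constant. It is attained by a one-line recursion that sets the threshold to a running average of the distances incurred so far, and no policy, of threshold type or not, has a smaller constant. Smoothness of the intensity is not needed. For measurable intensities with values in $[a,L]$ we find the minimax regret up to a bounded term: it equals $(1-\ln 2)La^{-2}(\ln T-2\ln\ln T)+\cO(1)$.
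\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 93E35; secondary: 62L20, 62C20.\\
{\itshape Keywords} & parking problem, minimax regret, stochastic approximation, censored observations.
\end{tabular}
\end{center}

\section*{Introduction}

A driver moves along a one-way street and wants to park near her destination. She discovers the free lots one at a time and cannot return to a lot she has passed. If the free lots form a Poisson process with a known intensity $\lambda$, she should take the first one beyond a certain position $b^*$. If $\lambda$ is unknown and she makes the trip every day, she has to learn $b^*$ from her trips. The additional distance she walks in the meantime is her regret.

How large does the regret have to be? Ankirchner and Thiel \cite{AT} show that the minimax regret after $T$ rounds is of order $\ln T$. They consider a street starting at $S<0$ and continuously differentiable intensities that are bounded from below and satisfy $\lambda,|\lambda'|\le L$. Their two bounds are far apart. The constant obtained for their indifference level updating (ILU) algorithm contains the factor $e^{4L|S|}$, while the constant in their lower bound is exponentially small in $L|S|$.

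In this article we close the gap. Let $\tau_{b^*}$ be the lot taken by the optimal rule, the destination being $0$. We show that learning in the environment $\lambda$ costs $\kappa(\lambda)\ln T$ to first order, in the local minimax sense, where
\[
\kappa(\lambda)=\tfrac12\,\lambda(b^*)\Var|\tau_{b^*}|.
\]
We then maximize $\kappa$ over the class of \cite{AT} and obtain the exact minimax constant. For large $L$ it is approximately $0.387\,S^2\sqrt L$. For the larger class of all measurable intensities between two bounds we determine the second-order term as well, so that only a bounded remainder is left.

The constant $\kappa(\lambda)$ is attained by a simple rule: accept a lot if it is closer to the destination than your average so far. We call this average distance updating (ADU). The rule stores one number, uses only the distance incurred in each round, and can be run without knowing any bound on $\lambda$. Its analysis rests on a potential function whose first-order drift equals exactly minus the regret of the current round.

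The lower bound holds for all policies, including those that randomize or learn within a round. The main point of its proof is that the driver controls how much she sees, since she obtains more data by driving further. We show that she cannot gain a significant amount of information in this way while keeping the regret logarithmic.

\subsubsection*{Comparison with the literature}

The parking problem goes back to \cite{MM}, and its Poisson version is treated in \cite{ST}. The model, the notion of regret and the indifference equation used here are those of \cite{AT}. As far as we know, the bounds of \cite{AT} are the best previous ones for this model. The later article \cite{ABT} solves a Bayesian problem with a single round and a constant intensity.

Regret bounds are also available for repeated stopping problems in discrete time, see \cite{GKSW,HKS,Wang}. In particular, \cite{Wang} obtains the order $\sqrt T$, up to logarithmic factors, for prophet inequalities with arbitrary bounded distributions when observations end at the stopping time. These results concern rates and do not give the constants considered here.

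ADU is a Robbins--Monro scheme \cite{RM}. Lai and Robbins \cite{LR} show that suitably tuned schemes of this type are asymptotically efficient and have a logarithmic cumulative squared error. Using the average past payoff as a threshold is an old idea in foraging theory \cite{MH}, and a related recursion has order-optimal regret in a sampling problem \cite{Tang}. The van Trees inequality \cite{GL} is already used in \cite{AT}, where it is applied to constant intensities and to a driver who is given additional observations. To obtain the exact constant we use a least favourable direction and keep the actual observations. The policy for the second-order term uses doubling epochs, as ILU does, and combines two estimators in the manner of the limited translation rules of \cite{EM}.

\section{The parking problem with known intensity}\label{sec:known}

Throughout we fix constants $S<0$, $D>0$ and
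\[
\ln(2)/|S|<a<L<\infty,\qquad \rho:=L/a .
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $S,a,L,D$ and may change from line to line. The symbol $\cO$ is used in the same sense.

Let $\lambda:[S,\infty)\to[a,L]$ be measurable, and put $\lambda(y):=\lambda(S)$ for $y<S$. The free lots are the jump times of a Poisson process $(N_t)_{t\ge S}$ with intensity $\lambda$. We write $\tau_b$ for the first free lot after $b$. Parking at $y$ costs $|y|$. Define
\begin{equation}\label{g}
g(b):=\int_b^\infty \sgn(y)\,e^{-\int_b^y\lambda}\,dy,\qquad
F(b):=\int_b^\infty \sgn(y)\,e^{-\int_0^y\lambda}\,dy .
\end{equation}
For $b\ge S$ we have $g(b)=E|\tau_b|-|b|$. Thus $g(b)$ is the expected loss from passing a free lot at $b$ and taking the next one. Note that $|g|\le1/a$ and $g'=\lambda g-\sgn$ a.e., so $g$ is Lipschitz with constant $1+\rho$.

The functions $F$ and $g$ have the same sign. For $b\le0$,
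\[
F(b)=E\tau_0-\int_b^0e^{\int_y^0\lambda}\,dy
\]
is strictly increasing. Since $1/L\le E\tau_0\le1/a$, it has a unique zero $b^*$, and
\begin{equation}\label{I}
b^*\in I:=\Big[-\frac{\ln2}{a},-\frac{\ln2}{L}\Big]\subset(S,0).
\end{equation}
The equation $g(b^*)=0$ is the indifference equation $E|\tau_{b^*}|=|b^*|$ of \cite{AT}. We set
\[
v:=|b^*|,\quad \sigma^2:=\Var|\tau_{b^*}|,\quad G(y):=e^{-\int_{b^*}^y\lambda},\quad U(y):=\int_{b^*}^yG(z)\,dz .
\]
Here $y$ is any real number. For $y\ge b^*$ we have $G(y)=P(\tau_{b^*}>y)$.

\begin{lemma}\label{basic}
\begin{enumerate}[(1)]
\item We have $Gg=U$ on $(-\infty,0]$. Moreover, $g(y)\ge y-b^*$ on $[b^*,0]$ and $g\ge1/L$ on $[0,\infty)$.
\item We have
\[
\sigma^2=2\int_{b^*}^\infty yG(y)\,dy=\int_{b^*}^\infty\lambda Gg^2\,dy\in\big[e^{-L|S|}L^{-2},\,a^{-2}\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The identity follows from $(Gg)'=-\sgn\cdot\,G$ and $g(b^*)=0$. The first inequality holds because $G$ is decreasing, and the second follows from \eqref{g}.

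(2) By indifference, $\sigma^2=E\tau_{b^*}^2-(b^*)^2$, which gives the first formula. For the second, integrate $(Gg^2+2|y|Gg)'=\lambda Gg^2-2yG$ over $[b^*,\infty)$. The bounds follow from $|g|\le1/a$, part (1) and $G(0)\ge e^{-L|S|}$.
\end{proof}

\subsubsection*{Optimality gap}

For $b\in[S,0]$ let $\Delta(b):=E|\tau_b|-v$. By Lemma \ref{basic},
\begin{equation}\label{gap}
\Delta(b)=g(b)-(b-b^*)=\int_{b^*}^b\Big(\frac{G(y)}{G(b)}-1\Big)dy .
\end{equation}
In particular $0\le\Delta(b)\le C(b-b^*)^2$. The next lemma covers rules that are not of threshold type. It shows that $\tau_{b^*}$ is optimal among all rules, and that a nearly optimal rule rarely passes it.

\begin{lemma}\label{anyrule}
Let $\tau$ be a possibly randomized stopping time with values in the set of free lots, and suppose that $r:=E|\tau|-v$ is finite. Then
\begin{equation}\label{loss}
r\ge E\big[(b^*-\tau)^++g(\tau_{b^*})\one_{\{\tau>\tau_{b^*}\}}\big]
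\end{equation}
and $P(\tau>\tau_{b^*})\le2\sqrt{Lr}$.
\end{lemma}

\begin{proof}
Let $\tau_{b^*}=Y_1<Y_2<\dots$ be the free lots after $b^*$. On $\{\tau\le b^*\}$ we have $|\tau|=v+b^*-\tau$. On $\{\tau>b^*\}$ we have
\[
|\tau|=|Y_1|+\sum_{k\ge1}(|Y_{k+1}|-|Y_k|)\one_{\{\tau>Y_k\}},
\]
and the absolute values of the summands add up to at most $|S|+|\tau|$. The event $\{\tau>b^*\}$ is independent of $Y_1$, and $E|Y_1|=v$. The strong Markov property therefore gives
\[
r=E(b^*-\tau)^++\sum_{k\ge1}E\big[g(Y_k)\one_{\{\tau>Y_k\}}\big].
\]
All terms are non-negative, so \eqref{loss} follows. By Lemma \ref{basic}(1), $P(g(Y_1)<u)\le Lu$ for all $u>0$. Hence $P(\tau>Y_1)\le Lu+r/u$, and it remains to minimize over $u$.
\end{proof}

\section{Learning by averaging}\label{sec:learning}

From now on $\lambda$ is unknown. The free lots in rounds $n=0,1,\dots$ are given by independent copies $N^0,N^1,\dots$ of $N$, and $\tau_b^n$ is the first free lot after $b$ in round $n$.

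\begin{defi}[Policy]
A \emph{policy} $\pi$ is a measurable rule that decides at each free lot whether to park. The decision may depend on an independent random seed, on the free lots seen so far in the current round, and on the free lots of each earlier round up to and including the one taken. We write $\tau^n$ for the lot taken in round $n$, with $\tau^n=\infty$ if there is none. The \emph{regret} is
\[
\cR^\pi_\lambda(T):=\sum_{n=0}^T\big(E_\lambda|\tau^n|-v\big).
\]
A \emph{threshold policy} is one with $\tau^n=\tau^n_{\pi_n}$, where $\pi_n\in[S,0]$ is a function of the observations from earlier rounds.
\end{defi}

The policies of \cite{AT} are the threshold policies. For these, the regret equals $\sum_{n=0}^TE_\lambda\Delta(\pi_n)$.

\begin{algorithm}[\textbf{Average distance updating (ADU)}]
\mbox{}
\begin{enumerate}
\item Choose an initial weight $w\ge0$ and an initial threshold $\pi_0\in[S,0]$. Put $w_n:=w+n$.
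\item In round $n$ take the first free lot after $\pi_n$, and record its distance $X_n:=|\tau^n_{\pi_n}|$.
\item Set
\begin{equation}\label{adu}
\pi_{n+1}:=\max\Big\{S,\,-\frac{w_n|\pi_n|+X_n}{w_n+1}\Big\}.
\end{equation}
\end{enumerate}
\end{algorithm}

We write $ADU(w)$ for the algorithm started at $\pi_0=0$. If $w=0$, then $|\pi_n|$ is the mean of $X_0,\dots,X_{n-1}$ as long as the truncation at $S$ has not been used. A positive weight acts like $w$ fictitious rounds with distance zero.

\section{Main results}\label{sec:main}

We consider two environment classes.

\begin{defi}[Environment classes]
Let $\cB$ be the set of all measurable $\lambda:[S,\infty)\to[a,L]$. Let $\cM$ be the set of all continuously differentiable $\lambda\in\cB$ with $|\lambda'|\le D$. For $\cC\in\{\cB,\cM\}$ the minimax regret is
\[
\cR^*_{\cC}(T):=\inf_\pi\sup_{\lambda\in\cC}\cR_\lambda^\pi(T).
\]
\end{defi}

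The class $\cM(L)$ of \cite{AT} is $\cM$ with $a=\ln(2)/|S|+1/L$ and $D=L$. We put
\[
\kappa(\lambda):=\tfrac12\lambda(b^*)\sigma^2\quad(\lambda\in\cM),\qquad \kappa_{\cB}:=(1-\ln2)\frac{L}{a^2}.
\]

\begin{theo}[Upper bound for ADU]\label{upper}
\mbox{}
\begin{enumerate}[(1)]
\item For all $\lambda\in\cB$ and $T\in\N$,
\[
\cR^{ADU(2\rho)}_\lambda(T)\le\frac{L}{a^2}\big[(1-\ln2)\ln(T+2)+3.1\big].
\]
\item For every $w\ge0$ there is a constant $C_w$, depending only on $w,S,a,L,D$, such that for all $T\in\N$
\begin{align*}
\cR^{ADU(w)}_\lambda(T)&\le\kappa(\lambda)\ln(T+2)+C_w&&\text{for all }\lambda\in\cM,\\
\cR^{ADU(w)}_\lambda(T)&\le\kappa_{\cB}\ln(T+2)+C_w&&\text{for all }\lambda\in\cB.
\end{align*}
The constant $C_{2\rho}$ is bounded by a polynomial in $|S|$, $1/a$, $L$ and $D$.
\end{enumerate}
\end{theo}

We prove this in Section \ref{sec:upper}. The factor $\kappa(\lambda)$ cannot be improved even by a driver who is told the intensity up to an error of $1/\ln T$.

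\begin{theo}[Local lower bound]\label{lower}
Let $\cC\in\{\cB,\cM\}$. There are constants $C$ and $T_0$, depending only on $S,a,L,D$, with the following property. Let $\lambda_\circ\in\cC$ have optimal threshold $b_\circ$ and variance $\sigma_\circ^2$. Let $T\ge T_0$, $\epsilon:=1/\ln T$ and $\ell:=\inf\{\lambda_\circ(y):|y-b_\circ|\le\epsilon\}$. Then every policy $\pi$ satisfies
\[
\sup_{\lambda\in\cC,\ \|\lambda-\lambda_\circ\|_\infty\le\epsilon}\cR^\pi_\lambda(T)\ge\frac{\ell\sigma_\circ^2}{2}\,(\ln T-2\ln\ln T)-C .
\]
If $\cC=\cM$, the same holds with $\kappa(\lambda_\circ)$ in place of $\ell\sigma_\circ^2/2$.
\end{theo}

The proof is the subject of Section \ref{sec:lower}. To state the minimax constant of $\cM$ we need some notation. For a measurable $\mu:[0,\infty)\to[a,L]$ let $H_\mu(t):=\exp(-\int_0^t\mu)$, and define $v(\mu)$ and $s(\mu)$ by
\begin{equation}\label{s}
\int_0^{v(\mu)}H_\mu(t)\,dt=\int_{v(\mu)}^\infty H_\mu(t)\,dt,\qquad
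s(\mu):=\int_0^\infty(t-v(\mu))H_\mu(t)\,dt .
\end{equation}

\begin{theo}[Minimax regret on the class $\cM$]\label{smooth}
Let
\[
\kappa_{\cM}:=\max_{a\le h\le L}h\,s(\mu_h),\qquad\text{where }\mu_h(t):=\max\{a,h-Dt\}.
\]
Then for all $T\ge3$,
\[
\kappa_{\cM}(\ln T-2\ln\ln T)-C\le\cR^*_{\cM}(T)\le\kappa_{\cM}\ln T+C,
\]
and the upper bound is attained by $ADU(0)$. For the class $\cM(L)$ of \cite{AT}, with $S$ fixed,
\begin{equation}\label{largeL}
\kappa_{\cM}\sim\frac{1-\ln2}{\sqrt e\,(\ln2)^2}\,S^2\sqrt L\qquad\text{as }L\to\infty .
\end{equation}
\end{theo}

\begin{theo}[Minimax regret on the class $\cB$]\label{rough}
For $T\ge3$,
\[
\cR^*_{\cB}(T)=(1-\ln2)\frac{L}{a^2}\,(\ln T-2\ln\ln T)+\cO(1).
\]
\end{theo}

These two theorems are proved in Sections \ref{sec:smooth} and \ref{sec:rough}. All upper bounds are attained by threshold policies, so both theorems also hold for the policy class of \cite{AT}. The policy that gains the term $-2\kappa_{\cB}\ln\ln T$ uses $a$, $L$ and the horizon $T$. We do not determine the second-order term on $\cM$.

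\section{Preliminary considerations}\label{sec:prelim}

Let $\lambda\in\cB$. For $b\in[S,0]$ put $\xi_b:=|\tau_b|-|b|$, so that $E\xi_b=g(b)$. We measure the quality of a threshold by the potential
\[
\Phi(b):=\int_{b^*}^b(1-G(y))\,dy=b-b^*-U(b),\qquad b\le0 .
\]
It satisfies $\Phi''=\lambda G$ a.e., so it is convex with minimum $\Phi(b^*)=0$. Moreover, $\Phi(0)\le v\le\ln(2)/a$, and $\Phi(b)\le C(b-b^*)^2$ on $[S,0]$.

\begin{lemma}[Properties of $\Phi$]\label{potential}
For all $b\in[S,0]$,
\begin{enumerate}[(1)]
\item $\Phi'(b)g(b)=\Phi(b)+\Delta(b)$;
\item $G(b)E\xi_b^2\le\sigma^2+2\Phi(b)/a$;
\item $(b-b^*)^2\le2(|S|+1/a)\Phi(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma \ref{basic}(1) and \eqref{gap}, $(1-G)g=g-U=\Delta+\Phi$.

(2) Since $\xi_b^2=2\int_b^{\tau_b}(y+b\sgn y)\,dy$, we have
\[
G(b)E\xi_b^2=2\int_b^\infty yG(y)\,dy+2bU(b)=\sigma^2+2\int_{b^*}^bU(y)\,dy .
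\]
For the last equality, note that both sides have derivative $2U(b)$ and agree at $b^*$. The function $1-G(y)=\int_{b^*}^y\lambda G$ has the same sign as $U(y)$, and its absolute value is at least $a|U(y)|$. Hence $\int_{b^*}^bU\le\Phi(b)/a$.

(3) Integrate the inequality $|1-G(y)|\ge1-e^{-a|y-b^*|}\ge a|y-b^*|/(1+a|S|)$, which holds on $[S,0]$.
\end{proof}

Next we compare the variances of different environments. Since $b^*$ moves with $\lambda$, we describe an environment as seen from its optimal threshold. For a function $\mu$ on $\R$, the quantities in \eqref{s} refer to its restriction to $[0,\infty)$.

\begin{lemma}[Comparison of variances]\label{compare}
\mbox{}
\begin{enumerate}[(1)]
\item For $\lambda\in\cB$ we have $\sigma^2=2s(\lambda(b^*+\cdot))$. Conversely, if $\mu:\R\to[a,L]$ is measurable, then the intensity $\lambda(y):=\mu(y+v(\mu))$, $y\ge S$, has $b^*=-v(\mu)$ and $\sigma^2=2s(\mu)$.
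\item Let $\mu,\nu:[0,\infty)\to[a,L]$ be measurable. If $\mu\ge\nu$ and $\nu$ is non-increasing, then $s(\mu)\le s(\nu)$.
\item For all $\lambda\in\cB$ we have $\sigma^2\le2(1-\ln2)/a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Dividing the first equation of \eqref{s} by $H_\mu(v(\mu))$ gives $(e^{av(\mu)}-1)/a\le1/a$. Thus $v(\mu)\le\ln(2)/a<|S|$. Under the shift $y=t-v(\mu)$, that equation becomes $g(-v(\mu))=0$. Both claims now follow from Lemma \ref{basic}(2).

(2) Put $2m_\mu:=\int_0^\infty H_\mu$. For $u\in[0,2m_\mu)$ define $t(u)$ by $\int_0^{t(u)}H_\mu=u$, and let $P_\mu(u):=H_\mu(t(u))$. Then $t'=1/P_\mu$ and $t(m_\mu)=v(\mu)$. By Fubini's theorem,
\begin{equation}\label{squant}
s(\mu)=\int_0^{2m_\mu}\big(t(u)-t(m_\mu)\big)du
=\int_0^{m_\mu}u\Big[\frac1{P_\mu(2m_\mu-u)}-\frac1{P_\mu(u)}\Big]du .
\end{equation}
The last integrand is non-negative, because $P_\mu$ is decreasing.

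We now use the familiar passage from the hazard rate order to the dispersive order. Since $H_\mu^{-1}\le H_\nu^{-1}$ and $\nu$ is non-increasing, we have $\mu(H_\mu^{-1}(p))\ge\nu(H_\nu^{-1}(p))$ for $p\in(0,1)$. So for $0\le p_1<p_2\le1$,
\[
\int_{\{p_1<H_\mu<p_2\}}H_\mu\,dt=\int_{p_1}^{p_2}\frac{dp}{\mu(H_\mu^{-1}(p))}\le\int_{\{p_1<H_\nu<p_2\}}H_\nu\,dt .
\]
The choice $(p_1,p_2)=(0,1)$ gives $m_\mu\le m_\nu$. For $0<u\le m_\mu$, the choice $p_2=1$ gives $P_\mu(u)\le P_\nu(u)$, and the choice $p_1=0$ gives $P_\mu(2m_\mu-u)\ge P_\nu(2m_\nu-u)$. Replacing $\mu$ by $\nu$ therefore enlarges both the integrand and the interval in the last integral of \eqref{squant}.

(3) Apply (1) and (2) with $\nu\equiv a$, for which $v(\nu)=\ln(2)/a$ and $s(\nu)=(1-\ln2)/a^2$.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{sec:upper}

We first analyse a single update. In terms of $\xi_b$, the rule \eqref{adu} with current weight $w$ maps $b$ to
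\[
b':=\max\{S,\,b-\xi_b/(w+1)\}.
\]

\begin{lemma}\label{step}
Let $\lambda\in\cB$, and let $\ell,D_0\ge0$ satisfy $\lambda(y)\le\ell+D_0|y-b^*|$ for all $y\le0$. If $w\ge2\rho$ and $b\in[S,0]$, then
\begin{multline}\label{onestep}
(w+1)E\Phi(b')+\Delta(b)\\
\le w\Phi(b)+\frac{\sigma^2+2\Phi(b)/a}{2(w+1-\rho)}
\Big(\ell+D_0|b-b^*|+\frac{D_0(|S|+8/a)}{w+1}\Big).
\end{multline}
\end{lemma}

\begin{proof}
Write $\gamma:=1/(w+1)$, $z:=\gamma\xi_b$ and $Q:=E\xi_b^2$. Note that $b-z\le0$ and $\rho\gamma\le1/2$. Since $\Phi$ decreases on $(-\infty,b^*]$, we have $\Phi(b')\le\Phi(b-z)$. For $t\in[0,1]$ we have $G(b-tz)\le G(b)e^{Ltz^+}$. Taylor's formula with integral remainder thus gives
\begin{equation}\label{taylor}
\Phi(b')\le\Phi(b)-z\Phi'(b)+\big(\ell+D_0|b-b^*|+D_0|z|\big)G(b)\psi(z),
\end{equation}
where
\[
\psi(z):=z^2\int_0^1(1-t)e^{Ltz^+}dt=\frac{z^2}2+\sum_{k\ge3}\frac{L^{k-2}(z^+)^k}{k!}.
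\]

For $t\ge0$ we have $P(\xi_b>t)=P(\tau_b>|b|+t)$. So on $(0,\infty)$ the density of $\xi_b$ is at least $aP(\xi_b>t)$. This implies $E(\xi_b^+)^k\le\frac kaE(\xi_b^+)^{k-1}$ for $k\ge3$, and hence
\[
E(\xi_b^+)^k\le\frac{k!}{2}\,a^{2-k}Q,\qquad k\ge2 .
\]
Using also $\xi_b\ge-|S|$, we obtain
\begin{align*}
E\psi(z)&\le\frac{\gamma^2Q}{2}\sum_{j\ge0}(\rho\gamma)^j=\frac{\gamma Q}{2(w+1-\rho)},\\
E\big[|z|\psi(z)\big]&\le\frac{\gamma^3Q}{2}\Big(|S|+\frac1a\sum_{j\ge0}(j+3)(\rho\gamma)^j\Big)\le\frac{\gamma^2Q\,(|S|+8/a)}{2(w+1-\rho)}.
\end{align*}
Now take expectations in \eqref{taylor}, multiply by $w+1$, and apply Lemma \ref{potential}(1) and (2).
\end{proof}

\begin{proposition}\label{warm}
Let $\lambda\in\cB$, and let $\pi$ be ADU with weight $w\ge2\rho$ and any initial threshold $\pi_0\in[S,0]$. Then for all $T\ge0$,
\[
\cR_\lambda^\pi(T)+w_{T+1}E\Phi(\pi_{T+1})\le2w\Phi(\pi_0)+\frac{L\sigma^2}2\Big[1+\ln\Big(1+\frac{2(T+1)}w\Big)\Big].
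\]
\end{proposition}

\begin{proof}
Put $y_n:=w_nE\Phi(\pi_n)$. We apply Lemma \ref{step} conditionally on $\pi_n$, with $\ell=L$ and $D_0=0$, and get
\[
y_{n+1}+E\Delta(\pi_n)\le\Big(1+\frac{\rho}{w_n(w_{n+1}-\rho)}\Big)y_n+\frac{L\sigma^2}{2(w_{n+1}-\rho)}.
\]
The numbers $k_n:=w_n/(w_n-\rho)$ lie in $[1,2]$ and satisfy
\[
\frac{k_n}{k_{n+1}}=1+\frac{\rho}{w_n(w_{n+1}-\rho)-\rho}.
\]
Multiplying the recursion by $k_{n+1}$ therefore yields
\[
k_{n+1}y_{n+1}+E\Delta(\pi_n)\le k_ny_n+\frac{L\sigma^2}{2}\Big[\frac1{w_{n+1}-\rho}+\frac{\rho}{(w_{n+1}-\rho)^2}\Big].
\]
We sum over $n=0,\dots,T$. The brackets add up to at most
\[
\ln\Big(1+\frac{T+1}{w-\rho}\Big)+\frac{\rho}{w-\rho},
\]
and the claim follows from $w-\rho\ge w/2\ge\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(1) Take $w=2\rho$ and $\pi_0=0$ in Proposition \ref{warm}. By $\Phi(0)\le\ln(2)/a$ and Lemma \ref{compare}(3), the regret is at most
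\[
\frac L{a^2}\Big[(1-\ln2)\ln\Big(1+\frac{T+1}\rho\Big)+1+3\ln2\Big].
\]
It remains to note that $\rho>1$ and $1+3\ln2<3.1$.

(2) Suppose first that $w\ge2\rho$, and allow any $\pi_0\in[S,0]$. The bound on $\cB$ follows as in (1). Now let $\lambda\in\cM$. In this paragraph $C'$ stands for quantities bounded by a polynomial in $|S|,1/a,L,D,w$ and $\Phi(\pi_0)$. Proposition \ref{warm} and Lemma \ref{potential}(3) give
\[
E\Phi(\pi_n)+E(\pi_n-b^*)^2\le C'\,\frac{\ln(n+2)}{n+1}.
\]
We apply Lemma \ref{step} again, this time with $\ell=\lambda(b^*)$ and $D_0=D$. Since $w_{n+1}-\rho\ge n+2$,
\[
y_{n+1}+E\Delta(\pi_n)\le y_n+\frac{\kappa(\lambda)}{n+2}+\frac{C'}{n+2}\Big(E|\pi_n-b^*|+E\Phi(\pi_n)+\frac1{n+1}\Big).
\]
The last term is at most $C'(n+1)^{-3/2}\ln(n+2)$, which is summable. Hence the regret is at most $\kappa(\lambda)\ln(T+2)+C'$. This also proves the assertion about $C_{2\rho}$.

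Finally, let $w<2\rho$. On $[S,0]$ the functions $\Delta$ and $\Phi$ are bounded uniformly over $\cB$. So the first $n_0:=\lceil2\rho\rceil$ rounds contribute a bounded amount. To the remaining rounds we apply the previous case, conditionally on $\pi_{n_0}$.
\end{proof}

\section{Lower bound: Proof of Theorem \ref{lower}}\label{sec:lower}

We use the van Trees inequality in the following form, see \cite[Section 2]{GL}. Let $\theta$ range over a compact interval. Suppose that the data have a positive density that is continuously differentiable in $\theta$, with centred score and bounded Fisher information $\mathbb I(\theta)$. Let $q$ be a continuously differentiable prior density that vanishes at both endpoints, with $\mathbb I_q:=\int(q')^2/q<\infty$. If $\theta\mapsto b_\theta$ is continuously differentiable, then every bounded estimator $\hat b$ satisfies
\begin{equation}\label{vt}
\int E_\theta(\hat b-b_\theta)^2q(\theta)\,d\theta\ge\frac{\big(\int\partial_\theta b_\theta\,q(\theta)\,d\theta\big)^2}{\mathbb I_q+\int\mathbb I(\theta)q(\theta)\,d\theta}.
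\end{equation}

Put $b_\pm:=b_\circ\pm\epsilon$. We take $T_0$ large, so that $\epsilon$ is small. In particular we assume $\epsilon<a$, $L\epsilon\le1$ and, using \eqref{I}, $[b_-,b_+]\subset(S,0)$. Quantities belonging to $\lambda_\circ$ carry the index $\circ$.

\subsubsection*{A least favourable family}

We perturb $\lambda_\circ$ in a direction close to $\lambda_\circ g_\circ^+$. Note that $g_\circ^+=g_\circ\one_{[b_\circ,\infty)}$. Let $K:=a^{-1}\ln(1/\epsilon)$. Choose a continuously differentiable $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,K]$, $\chi=0$ on $[K+1,\infty)$ and $|\chi'|\le2$. Define
\[
\phi(y):=\lambda_\circ(y)\chi(y)\,\frac1\epsilon\int_{y-\epsilon}^yg_\circ^+(z)\,dz .
\]
Then $0\le\phi\le\rho$, and $\phi$ vanishes outside $[b_\circ,K+1]$. Since $g_\circ$ is Lipschitz,
\begin{equation}\label{phi}
|\phi-\lambda_\circ g_\circ^+|\le C\epsilon+C\one_{(K,\infty)} .
\end{equation}
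If $\lambda_\circ\in\cM$, then in addition $\phi$ is continuously differentiable with $|\phi'|\le C$. Set
\[
\lambda_\theta:=(1-c_1\epsilon)\lambda_\circ+c_1\epsilon\,\frac{a+L}2+\theta\phi,\qquad|\theta|\le c_2\epsilon .
\]
The sum of the first two terms satisfies each constraint of $\cC$ with a margin of at least $c\,c_1\epsilon$. We can therefore choose first $c_1$ and then $c_2$, depending only on $S,a,L,D$, such that
\[
\lambda_\theta\in\cC,\qquad\|\lambda_\theta-\lambda_\circ\|_\infty\le\min\{1,a^2\}\,\epsilon .
\]

Quantities belonging to $\lambda_\theta$ carry the index $\theta$, and $b_\theta$ is its optimal threshold. From \eqref{g} we get $|g_\theta-g_\circ|\le a^2\epsilon\int_0^\infty te^{-at}dt=\epsilon$. Since $|b^*|=\min_{b\in[S,0]}(|b|+g(b))$, it follows that $b_\theta\in[b_-,b_+]$. Consequently, for $y\ge S$,
\begin{equation}\label{Gtheta}
G_\theta(y)+G_\circ(y)\le Ce^{-ay},\qquad|G_\theta(y)-G_\circ(y)|\le C\epsilon(1+|y|)e^{-ay}.
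\end{equation}

The function $F_\theta(b)$ is continuously differentiable in $(\theta,b)$ for $b<0$, with $\partial_bF_\theta(b)=e^{\int_b^0\lambda_\theta}$. By the implicit function theorem, $b_\theta$ is continuously differentiable and
\[
\partial_\theta b_\theta=\int_{b_\theta}^\infty\sgn(y)\Big(\int_0^y\phi\Big)G_\theta(y)\,dy .
\]
As $g_\theta(b_\theta)=0$, the inner integral may be started at $b_\theta$ instead of $0$. Fubini's theorem then gives $\partial_\theta b_\theta=\int_S^\infty\phi\,G_\theta g_\theta^+\,dy$. Combining \eqref{phi}, \eqref{Gtheta}, $e^{-aK}=\epsilon$ and Lemma \ref{basic}(2), we arrive at
\begin{equation}\label{both}
\partial_\theta b_\theta=\sigma_\circ^2+\cO(\epsilon),\qquad
\int_S^\infty G_\theta\frac{\phi^2}{\lambda_\theta}\,dy=\sigma_\circ^2+\cO(\epsilon).
\end{equation}

Fix a policy and let $r_n(\theta):=E_\theta|\tau^n|-|b_\theta|\ge0$. We may assume that
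\begin{equation}\label{wlog}
\sum_{n=0}^Tr_n(\theta)\le L\sigma_\circ^2\ln T\le C/\epsilon\qquad\text{for all }\theta,
\end{equation}
since otherwise there is nothing to prove.

\subsubsection*{From policies to estimators}

Let $Z_n$ consist of the seed, the observations of rounds $0,\dots,n-1$, and the path of $N^n$ on $[S,b_-]$. We define an estimator $\hat b_n$ based on $Z_n$. If $\tau^n\le b_-$, let $\hat b_n:=b_-$. Otherwise let $A$ be the set of all $y\in(b_-,b_+]$ such that the policy parks at $y$ if $y$ is the first free lot after $b_-$. Put $\hat b_n:=b_+-|A|$, where $|A|$ is the Lebesgue measure of $A$. We claim that
\begin{equation}\label{reduction}
r_n(\theta)\ge\frac{\ell'}2E_\theta(\hat b_n-b_\theta)^2,\qquad\ell':=(\ell-\epsilon)e^{-2L\epsilon}.
\end{equation}

To see this, we condition the right-hand side of \eqref{loss} on $Z_n$. If $\tau^n\le b_-$, the conditional expectation is at least $b_\theta-b_-\ge\frac{\ell'}2(b_\theta-b_-)^2$, because $L\epsilon\le1$. Suppose that $\tau^n>b_-$. On $(b_-,b_+]$, the first free lot $y$ after $b_-$ has a conditional density of at least $\ell'$. Let
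\[
A_1:=A\cap(b_-,b_\theta),\qquad A_2:=(b_\theta,b_+]\setminus A .
\]
If $y\in A_1\cup A_2$, the random variable in \eqref{loss} is at least $|y-b_\theta|$, by Lemma \ref{basic}(1). Its conditional expectation is thus at least
\[
\ell'\int_{A_1\cup A_2}|y-b_\theta|\,dy\ge\frac{\ell'}2\big(|A_1|^2+|A_2|^2\big).
\]
Since $\hat b_n-b_\theta=|A_2|-|A_1|$, this proves \eqref{reduction}.

\subsubsection*{The information collected by the policy}

The path of $N^n$ on $[S,b_-]$ is independent of the rest of $Z_n$. Its law does not depend on $\theta$, because $\phi$ vanishes there. By the likelihood formula for stopped counting processes (see \cite[Section II.7]{ABGK}), the density of $Z_n$ with respect to its law at $\theta=0$ is
\[
\prod_{k<n}\exp\Big(\int_{(S,\tau^k]}\ln\frac{\lambda_\theta}{\lambda_0}\,dN^k-\theta\int_S^{\tau^k}\phi\,dy\Big).
\]
The score $\sum_{k<n}\int_{(S,\tau^k]}(\phi/\lambda_\theta)(dN^k-\lambda_\theta\,dy)$ is a sum of orthogonal martingale increments. The integrands are bounded and have compact support. So the score is centred, and its variance is
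\[
\mathbb I_n(\theta)=\sum_{k<n}\int_S^\infty P_\theta(\tau^k>y)\frac{\phi(y)^2}{\lambda_\theta(y)}\,dy .
\]
By Lemma \ref{anyrule},
\[
P_\theta(\tau^k>y)\le P_\theta(\tau^k_{b_\theta}>y)+P_\theta(\tau^k>\tau^k_{b_\theta})\le G_\theta(y)+2\sqrt{Lr_k(\theta)} .
\]
With \eqref{both}, \eqref{wlog} and the Cauchy--Schwarz inequality we obtain, for $n\le T$,
\begin{equation}\label{info}
\mathbb I_n(\theta)\le n(\sigma_\circ^2+C\epsilon)+C\ln(1/\epsilon)\sqrt{n/\epsilon}.
\end{equation}

\subsubsection*{Conclusion}

Let $q$ be the $\mathrm{Beta}(3,3)$ density rescaled to $[-c_2\epsilon,c_2\epsilon]$, so that $\mathbb I_q\le C\epsilon^{-2}$. We insert \eqref{both} and \eqref{info} into \eqref{vt}. Since $c\le\sigma_\circ^2\le C$ and $1/(1+x)\ge1-x$, we get
\[
\int E_\theta(\hat b_n-b_\theta)^2q(\theta)\,d\theta\ge\frac{\sigma_\circ^2}n-\frac{C\epsilon}{n}-\frac{C}{\epsilon^2n^2}-\frac{C\ln(1/\epsilon)}{\sqrt\epsilon\,n^{3/2}}.
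\]
We sum over $\epsilon^{-2}\le n\le T$. As $\epsilon\ln T=1$, each of the last three terms contributes $\cO(1)$. Hence, by \eqref{reduction},
\[
\sup_\theta\cR^\pi_{\lambda_\theta}(T)\ge\frac{\ell'\sigma_\circ^2}2\ln(\epsilon^2T)-C .
\]
The first claim follows because $\ell'\ge\ell-C\epsilon$ and $\ln(\epsilon^2T)=\ln T-2\ln\ln T$. For $\lambda_\circ\in\cM$ we have $\ell\ge\lambda_\circ(b_\circ)-D\epsilon$, which gives the second claim.\qed

\section{Proof of Theorem \ref{smooth}}\label{sec:smooth}

The constants in Theorems \ref{upper} and \ref{lower} are uniform over $\cM$. For the regret bounds it therefore suffices to show that $\sup_{\lambda\in\cM}\kappa(\lambda)=\kappa_{\cM}$. By dominated convergence, $v(\mu)$ and $s(\mu)$ are continuous under uniform convergence of $\mu$. In particular, the maximum defining $\kappa_{\cM}$ exists.

Let $\lambda\in\cM$ and $h:=\lambda(b^*)$. Then $\lambda(b^*+t)\ge\mu_h(t)$ for $t\ge0$, so Lemma \ref{compare} gives $\kappa(\lambda)\le h\,s(\mu_h)$. Conversely, let $h\in[a,L]$. Extend $\mu_h$ to negative arguments by the value $h$, and mollify it. This gives smooth functions $\tilde\mu:\R\to[a,L]$ with $|\tilde\mu'|\le D$ that converge uniformly to $\mu_h$. By Lemma \ref{compare}(1), the intensity $\lambda=\tilde\mu(\cdot+v(\tilde\mu))\in\cM$ has $\kappa(\lambda)=\tilde\mu(0)s(\tilde\mu)$, which tends to $h\,s(\mu_h)$.

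It remains to prove \eqref{largeL}. Here $D=L$, and $a$ tends to $a_\infty:=\ln(2)/|S|$. Write $h=a+x\sqrt L$ with $0\le x\le(L-a)/\sqrt L$. Then
\[
H_{\mu_h}(t)=e^{-x^2/2}e^{-at}\ \text{ for }t\ge x/\sqrt L,\qquad H_{\mu_h}(t)\le e^{-ht/2}\ \text{ for }t\le x/\sqrt L .
\]
Uniformly for bounded $x$ we thus have $v(\mu_h)\to\ln(2)/a_\infty$ and
\[
\frac{h\,s(\mu_h)}{\sqrt L}\to xe^{-x^2/2}\,\frac{1-\ln2}{a_\infty^2}.
\]
For all $x$ we have
\[
h\,s(\mu_h)\le h\int_0^\infty tH_{\mu_h}(t)\,dt\le\frac4a+\frac{(a+x\sqrt L)e^{-x^2/2}}{a^2},
\]
so large values of $x$ do not contribute to the maximum. Since $\max_xxe^{-x^2/2}=e^{-1/2}$, we obtain \eqref{largeL}.\qed

\section{The second-order term: Proof of Theorem \ref{rough}}\label{sec:rough}

We may assume that $T$ is large. For the lower bound let $\epsilon=1/\ln T$, and let $\mu$ equal $L$ on $(-\infty,\epsilon]$ and $a$ on $(\epsilon,\infty)$. Then $e^{-L\epsilon}e^{-at}\le H_\mu(t)\le e^{-at}$ and $v(\mu)\le\ln(2)/a$. Hence $s(\mu)\ge(e^{-L\epsilon}-\ln2)/a^2$. For $\lambda_\circ:=\mu(\cdot+v(\mu))$, Lemma \ref{compare}(1) shows that $\ell=L$ and $\ell\sigma_\circ^2/2\ge\kappa_{\cB}-C\epsilon$. The lower bound now follows from Theorem \ref{lower}.

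For the upper bound we multiply all positions by $a$. This multiplies both the regret and $\kappa_{\cB}$ by $a$, so we may assume that $a=1$. For $\lambda\in\cB$ define the deficit
\[
\Gamma:=1-\ln2-\sigma^2/2\ge0 .
\]
We show that if $\Gamma$ is small, then $b^*$ is almost determined by the intensity near $0$ and can be estimated very accurately. This makes about $\ln^2T$ initial rounds nearly free of regret. If $\Gamma$ is not small, these rounds cost more, but the later rounds compensate for it.

\begin{lemma}[Stability]\label{stable}
Let $0<r\le\ln(2)/L$ and $q_r:=\exp(-\int_{-r}^r(\lambda-1))$. Then
\[
|b^*+\ln(1+q_r)|\le C\Gamma/r .
\]
\end{lemma}

\begin{proof}
Put $m:=U(0)=\int_0^\infty G$ and $k(y):=\int_{b^*}^y(\lambda-1)G$. From $1-G=\int_{b^*}^\cdot\lambda G$ we get $1-U=G+k$. In particular $c\le m<1$. Integration by parts gives
\begin{equation}\label{deficit}
\frac{\sigma^2}2=\int_{b^*}^\infty yG\,dy=m-\int_0^\infty y(\lambda-1)G\,dy-\int_{b^*}^0U\,dy .
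\end{equation}
Moreover,
\[
\int_{b^*}^0U\,dy=\int_{b^*}^0\frac{U(G+k)}{1-U}\,dy\ge-m-\ln(1-m)+\int_{b^*}^0Uk\,dy .
\]
The function $U$ is concave and non-negative on $[b^*,0]$, so $\int_z^0U\ge m|z|/2$ for $z$ in this interval. By Fubini's theorem, $\int_{b^*}^0Uk\ge\frac m2\int_{b^*}^0|z|(\lambda-1)G\,dz$. We insert these estimates into \eqref{deficit} and use $2m+\ln(1-m)\le1-\ln2$. This yields
\[
\int_{b^*}^\infty|z|(\lambda-1)G\,dz\le C\Gamma .
\]

Let $p(y):=\exp(-\int_{b^*}^y(\lambda-1))=e^{y+v}G(y)$. Since $e^v\le2$, the last bound implies
\begin{equation}\label{pprime}
\int_{b^*}^\infty|z|e^{-z}|p'(z)|\,dz\le C\Gamma .
\end{equation}
Note that $r\le v\le\ln2$. By Fubini's theorem,
\begin{align*}
\Big|\int_0^\infty e^{-y}p(y)\,dy-p(r)\Big|&\le\int_0^r(1-e^{-z})|p'|\,dz+\int_r^\infty e^{-z}|p'|\,dz,\\
\Big|\int_{b^*}^0e^{-y}p(y)\,dy-(e^v-1)p(-r)\Big|&\le\int_{b^*}^{-r}|p'|\,dz+\int_{-r}^0(e^{-z}-1)|p'|\,dz .
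\end{align*}
Both right-hand sides are at most $C\Gamma/r$, by \eqref{pprime}. The two integrals on the left are equal, because $g(b^*)=0$. Dividing by $p(-r)\ge e^{-L|S|}$, we obtain $|e^v-1-q_r|\le C\Gamma/r$. The claim follows since $\ln$ is $1$-Lipschitz on $[1,\infty)$.
\end{proof}

\begin{lemma}[MSE after one epoch]\label{batch}
Suppose that $M\ge1$ rounds are played with a fixed threshold $\beta\in I$, and let $t\in(0,1]$. There is an $I$-valued estimator $\beta'$, based on the observations of these rounds, such that for all $\lambda\in\cB$
\[
M\,E(\beta'-b^*)^2\le C\big(t+\Gamma\sqrt M/t^2\big).
\]
\end{lemma}

\begin{proof}
Set $r:=t\ln(2)/L$ and $\delta:=1/(t\sqrt M)$. We combine two estimators.

\emph{An estimator for all environments.} For a single round let $W(y):=\one_{\{\tau_\beta>y\}}$ if $y\ge\beta$, and $W(y):=2^{N_\beta-N_y}$ if $S\le y<\beta$. These variables are observed, and $EW(y)=G(y)/G(\beta)$. The process
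\[
V(b):=\int_b^\infty\sgn(y)W(y)\,dy,\qquad b\in I,
\]
is continuous and non-decreasing. Its mean is $U(b)/G(\beta)$, which has the sign of $b-b^*$ and absolute value at least $c|b-b^*|$. Since $|V(b)|\le|S|2^{N_0-N_S}+\tau_0$, we have $EV(b)^4\le C$.

Let $\bar V$ be the average of $V$ over the $M$ rounds. Let $\hat b$ be the smallest $b\in I$ with $\bar V(b)\ge0$, and $\hat b:=\max I$ if there is none. If $|\hat b-b^*|>u$, then one of the points $b^*\pm u$ lies in $I$ and $|\bar V-E\bar V|\ge cu$ at that point. Markov's inequality for the fourth moment gives $P(|\hat b-b^*|>u)\le CM^{-2}u^{-4}$. Therefore
\begin{equation}\label{tail}
E\big[\big((|\hat b-b^*|-\delta)^+\big)^2\big]\le CM^{-2}\delta^{-2}.
\end{equation}

\emph{An estimator for small deficit.} Let $K_-$ and $K_+$ be the numbers of rounds with $\tau_\beta>-r$ and with $\tau_\beta>r$, respectively. Then $K_-$ is binomial with success probability at least $c$, so $E[1/\max\{K_-,1\}]\le C/M$. Since $\beta\le-r$, the variable $K_+$ is, given $K_-$, binomial with parameters $K_-$ and $e^{-2r}q_r\ge1-2Lr$. Hence $\hat q:=e^{2r}K_+/K_-$, with $0/0:=1$, satisfies
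\begin{equation}\label{qhat}
E(\hat q-q_r)^2\le Cr/M .
\end{equation}
By Lemma \ref{stable}, $\tilde b:=-\ln(1+\hat q)$ satisfies $|\tilde b-b^*|\le|\hat q-q_r|+C\Gamma/r$.

\emph{Combination.} Define $\beta'$ by projecting $\tilde b$ first onto $[\hat b-\delta,\hat b+\delta]$ and then onto $I$. Comparing with the projection of $b^*$ onto $[\hat b-\delta,\hat b+\delta]$, we find
\begin{align*}
|\beta'-b^*|&\le\min\{2\delta,|\tilde b-b^*|\}+(|\hat b-b^*|-\delta)^+\\
&\le|\hat q-q_r|+C\sqrt{\delta\Gamma/r}+(|\hat b-b^*|-\delta)^+ .
\end{align*}
By \eqref{tail} and \eqref{qhat}, $M\,E(\beta'-b^*)^2\le C(r+M\delta\Gamma/r+M^{-1}\delta^{-2})$. Inserting the values of $r$ and $\delta$ gives the claim.
\end{proof}

We can now define the policy. Let $\eta>0$ be a constant to be chosen below, and let $J$ be the largest integer with $2^J\le\eta^2\ln^2T$. The policy starts with epochs $j=0,\dots,J$. Epoch $j$ consists of $2^j$ rounds with a threshold $\beta_j\in I$. We take $\beta_0:=-\ln2$. The threshold $\beta_{j+1}$ is the estimator of Lemma \ref{batch}, computed from epoch $j$ with $t=2^{(j-J)/8}$. After epoch $J$ the policy runs ADU with initial threshold $\beta_{J+1}$ and weight $w=2^J$. For large $T$ we have $w\ge2\rho$.

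Applying Lemma \ref{batch} conditionally on the earlier epochs gives
\begin{align*}
\sum_{j=0}^J2^jE(\beta_{j+1}-b^*)^2&\le C\sum_{j=0}^J\big(2^{(j-J)/8}+\Gamma\,2^{J/2}\,2^{(j-J)/4}\big)\\
&\le C(1+\eta\Gamma\ln T).
\end{align*}
Recall that $\Delta(b)+\Phi(b)\le C(b-b^*)^2$ on $[S,0]$. So the last estimate bounds both the regret of the epochs and the term $2wE\Phi(\beta_{J+1})$ from Proposition \ref{warm}. Consequently there is a constant $C_1$, not depending on $\eta$, such that for all $\lambda\in\cB$
\[
\cR^\pi_\lambda(T)\le C_1(1+\eta\Gamma\ln T)+L(1-\ln2-\Gamma)B_T,
\]
where $B_T:=1+\ln(1+2^{1-J}(T+1))$. Choose $\eta:=L/(2C_1)$. Then $B_T=\ln T-2\ln\ln T+\cO(1)$, and $B_T\ge\frac12\ln T$ for large $T$. The terms containing $\Gamma$ therefore have a non-positive sum, and
\[
\sup_{\lambda\in\cB}\cR^\pi_\lambda(T)\le C_1+\kappa_{\cB}B_T=\kappa_{\cB}(\ln T-2\ln\ln T)+\cO(1).
\]
This completes the proof of Theorem \ref{rough}.\qed

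\begin{thebibliography}{99}\small

\bibitem{ABGK} P.~K. Andersen, \O. Borgan, R.~D. Gill, and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.

\bibitem{ABT} S.~Ankirchner, H.~Bernburg, and M.~P. Thiel. Learning while searching in the continuous-time parking problem. arXiv:2611.36307, 2026.

\bibitem{AT} S.~Ankirchner and M.~P. Thiel. Learning optimal search strategies. arXiv:2603.02356, 2026.

\bibitem{EM} B.~Efron and C.~Morris. Limiting the risk of Bayes and empirical Bayes estimators. Part I: The Bayes case. \emph{J. Amer. Statist. Assoc.}, 66:807--815, 1971.

\bibitem{GKSW} K.~Gatmiry, T.~Kesselheim, S.~Singla, and Y.~Wang. Bandit algorithms for prophet inequality and Pandora's box. In \emph{Proceedings of SODA}, 2024.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

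\bibitem{HKS} T.~Harada, Y.~Kawase, and H.~Sumita. Online algorithms for repeated optimal stopping: balancing baseline guarantees and regret. arXiv:2511.04484, 2025.

\bibitem{LR} T.~L. Lai and H.~Robbins. Adaptive design and stochastic approximation. \emph{Ann. Statist.}, 7:1196--1221, 1979.

\bibitem{MM} J.~MacQueen and R.~G. Miller. Optimal persistence policies. \emph{Oper. Res.}, 8:362--380, 1960.

\bibitem{MH} J.~M. McNamara and A.~I. Houston. Optimal foraging and learning. \emph{J. Theoret. Biol.}, 117:231--249, 1985.

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem{ST} M.~Sakaguchi and M.~Tamaki. On the optimal parking problem in which spaces appear randomly. \emph{Bull. Inform. Cybernet.}, 20:1--10, 1982.

\bibitem{Tang} H.~Tang, Y.~Chen, J.~Wang, P.~Yang, and L.~Tassiulas. Age optimal sampling under unknown delay statistics. \emph{IEEE Trans. Inform. Theory}, 69:1295--1314, 2023.

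\bibitem{Wang} K.~Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.

\end{thebibliography}

\end{document}
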